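# Symmetry Is What a Token Mixer Contributes: A Classification of MetaFormers

Claude

*Autonomous unpublished manuscript*

**Abstract**—A MetaFormer alternates a token mixer with learnable pointwise channel mixing. Experiments suggest that the choice of token mixer matters little, while geometric theory identifies it as the carrier of invariance. This paper determines what the mixer contributes to expressive power on the pixel lattice, in every dimension. We consider arbitrary fixed local mixers, linear or nonlinear, whose linear responses reach every pixel. We prove that the resulting networks determine an image up to the symmetry group of the mixer, unless the image is a *lattice texture*; for quantized images, this means a superposition of finitely many periodic patterns. The exception is exact, since every lattice texture defeats some mixer. Away from it, a MetaFormer is universal for the operators that share its mixer's symmetry. We then prove a scaling theorem: on quantized images with any positive level of noise, one fixed linear mixer, such as 3×3 average pooling, reproduces every CNN with the same symmetry using a constant multiple of its parameters plus a polylogarithmic term. Finally, we show where mixers do differ. On square-lattice textures, moment magnitudes see more than any symmetric linear mixer but remain incomplete, whereas cubic invariants of a 3×3 window are complete on all images.

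**Index Terms**—Representation, invariance, completeness, scaling, MetaFormer.

## 1 Introduction

An invariant representation is meant to discard the pose of an image and keep everything else. The first requirement can be checked layer by layer. The second is harder, because a layer that discards orientation at every pixel may also discard the relative orientation of neighboring parts.

### 1.1 Token Mixing as Inductive Bias

Qi et al. [1] showed that a continuous local linear operator on scalar channels that commutes with diffeomorphisms is a shared 1×1 convolution. They concluded that geometry belongs in a separate spatial operator, interleaved with pointwise learning. This is the MetaFormer design [2]. Their GeoFormer uses fixed local moment magnitudes as the spatial operator, while PoolFormer [2] uses average pooling.

### 1.2 State of the Art and Motivation

That analysis shows that the design preserves symmetry. It does not say what else is lost. Known universality theorems use orientation-carrying channels [3], or attention that can single out a token [4]. Pooling and moment magnitudes offer neither.

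**Motivation.** The two questions of [1], on the location of invariance and on scaling, therefore lead to precise problems.

1. Does a fixed token mixer restrict the network beyond imposing its symmetry?
2. Does fixing the mixer worsen the rate at which error falls with model size?

### 1.3 Main Ideas and Contributions

The main argument has three steps.

1. A congruence modulo primes shows that depth turns a fixed kernel into widely dilated copies of itself.
2. A determinant of these copies gives a dichotomy. Either one filter annihilates every feature of the image, or the network can mark a finite set of pixels.
3. A finite marked set can be copied to distant locations, one for each candidate orientation. The position of each copy supplies the coordinate frame that scalar channels lack.

Our contributions are threefold.

- **Mixer classification.** We characterize the images that every responsive mixer determines up to its own symmetry group (Theorem 1). Universality follows, with depth of optimal order for bounded objects.
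- **Scaling equivalence.** On noisy images, a fixed linear mixer has the same approximation exponent as learned convolution (Theorem 2 and Corollary 3).
- **Order hierarchy.** Among polynomial mixers with square symmetry, degree three is necessary and sufficient for completeness on all images (Theorem 3).

## 2 Related Work

### 2.1 Fixed Mixers and Moment Invariants

Fixed spatial operators with learned channel mixing perform well empirically [1], [2], [5]. Sergeant-Perthuis et al. [6] classified Lipschitz nonlinear operators commuting with diffeomorphisms. Flusser [7] constructed complete systems of rotation moment invariants, and Karella et al. [8] use phase-preserving invariants in scalar-channel layers. Their completeness statements concern the moments of one window, whereas ours concern the whole hierarchy. Sifre and Mallat [9] exhibited textures that separable invariants confuse.

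### 2.2 Universality under Symmetry

Yarotsky [3] proved universality for planar rigid motions using channels that carry rotation charges. The closest general result is that of Cheng et al. [4]. For a fixed number of tokens, they reduce $L^p$ universality to a distinguishability condition on inputs with pairwise distinct tokens, and verify it for dense and sparse attention. We decide distinguishability for fixed mixers on the infinite lattice. Pixel values may repeat, so binary images and flat backgrounds are covered, and the approximation is uniform.

### 2.3 Color Refinement and Lattice Configurations

Pooling networks are bounded by color refinement [10], whose stable colorings on lattices are studied as perfect colorings [11]. Our dilation lemma is Schur's multiplier argument [12], in a form close to Lemma 7 of Kari and Szabados [13]. They also apply a Vandermonde argument to dilations, to analyze a given annihilator. We use the dilations to construct an annihilator whenever identification fails.

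Theorem 2 uses random identifiers [14] and Cole–Vishkin color reduction [15], [16]. The second example in Theorem 3 is a parity construction in the spirit of [17].

## 3 Foundations

### 3.1 Notations

- An *image* is a map $f:\mathbb Z^d\to[0,1]^{n_0}$, with $d\ge1$. The space of images has the product topology.
- A *feature map* is a map $F:\mathbb Z^d\to\mathbb R^n$.
- A *filter* is a Laurent polynomial $a=\sum_s a(s)z^s$. It acts by $(aF)(x)=\sum_s a(s)F(x+s)$.
- $D_4$ is the group of eight symmetries of the square.

### 3.2 Token Mixers and MetaFormers

A *token mixer* is an operator

$$(\mathcal MF)(x)=m\big((F(x+s))_{s\in W}\big),$$

where $W$ is finite and $m:(\mathbb R^n)^W\to\mathbb R$ is continuous. A *bank* is a finite set of token mixers. Its *symmetry group* is

$$G=\{g\in GL_d(\mathbb Z):\ \mathcal M(F\circ g)=(\mathcal MF)\circ g\ \text{ for all }F\text{ and all }\mathcal M\text{ in the bank}\}.$$

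A *channel mixer* $\mathcal T$ is a ReLU MLP applied at every pixel with shared weights. A *block* has the form

$$F\mapsto\mathcal T\big(F,\ \mathcal M_1\mathcal T_1F,\ \dots,\ \mathcal M_j\mathcal T_jF\big),$$

where the $\mathcal M_i$ come from the bank, with repetition allowed. A *MetaFormer of depth $t$* is a channel mixer followed by $t$ blocks. Only the channel mixers are learnable.

We write $\Phi(f)$ for the scalar output at the origin. By translation equivariance, this function determines the whole operator, and $G$-equivariance of the operator means $\Phi(f\circ g)=\Phi(f)$. We write $f\sim f'$ if $\Phi(f)=\Phi(f')$ for every MetaFormer built from the bank.

### 3.3 Lattice Textures

**Definition 1 (Lattice texture).** *An image $f$ is a lattice texture if some nonzero filter $a$ satisfies $a\mathbf 1_{\{f=u\}}=0$ for every pixel value $u$.*

The condition is a rational linear system, so $a$ may be taken to have integer coefficients. By [13, Theorem 13], a finite-valued integer configuration with a nonzero annihilator is a finite sum of integer configurations, possibly unbounded, that each have a nonzero period. The converse follows by taking differences. Thus a quantized image is a lattice texture exactly when the indicators of all its level sets are such sums.

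Two large families contain no lattice textures.

- **Objects.** If some value occurs at a finite, nonzero number of pixels, then $f$ is not a lattice texture, because Laurent polynomials have no zero divisors.
- **Noisy images.** Call a random image with values in a finite set *$\delta$-noisy*, where $\delta>0$, if each pixel, given all the others, takes each value with probability at most $1-\delta$. Such an image is almost surely not a lattice texture. Indeed, a fixed annihilator forces one pixel in each of infinitely many disjoint windows, and there are countably many integer filters.

## 4 From Token Mixers to Symmetry Groups

### 4.1 The Response Condition: Why Spatial Interaction Alone Is Insufficient

Nontrivial spatial interaction, in the sense of [1], does not ensure discrimination. Take 3×3 max pooling and an image with one bright pixel at $p$. By induction, every feature is a fixed function of $\|x-p\|_\infty$. No such network distinguishes $p=(2,0)$ from $p=(2,1)$ at the origin.

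A first-order condition removes this obstruction. If $m$ is differentiable at a constant input, call the filter $k(s)=\partial m/\partial F_j(s)$ at that input a *linear response*.

**Assumption 1 (Responsive bank).** *Let $S$ be the set of nonzero offsets at which some linear response of the bank is nonzero. Every point of $\mathbb Z^d$ is a sum of elements of $S$.*

The assumption holds for average pooling, truncated Gaussians, the bank of unit shifts, and sliding-window softmax attention. It holds for GeoFormer through its order-$(0,0)$ branch. Kernels may be signed or asymmetric, and adding any mixers preserves the assumption. For linear banks it is necessary, since otherwise some pixel never influences the origin.

Under Assumption 1, $G$ permutes $S$ and is therefore finite.

### 4.2 The Classification: Why Only the Group Matters

**Theorem 1 (Classification).** *For an image $f$, the following are equivalent.*

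*(a) $f$ is not a lattice texture.*

*(b) For every responsive bank, with symmetry group $G$, and every image $f'$,*

$$f\sim f'\iff f'=f\circ g\ \text{ for some }g\in G.$$

*Proof sketch.* Call two pixels equivalent if all networks agree on them. The linear responses yield an integer kernel $K$ whose dilations, along an arithmetic progression, respect this equivalence. If $f$ is not a lattice texture, these dilations force some equivalence class to be finite. They also copy each finite class to one distant site per symmetry of $K$. Writing test patterns at these sites and applying the mixers selects the symmetries that lie in $G$. A final filter counts those that match $f$ to $f'$. Conversely, a multiple of an annihilator is a responsive mixer that is blind on $f$. See Appendix A for the full proof. □

### 4.3 Universality

**Corollary 1 (Universality).** *Fix a responsive bank, and let $y$ be a $G$-invariant real function of the image.*

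*(i) If $y$ is continuous on a compact set containing no lattice texture, then MetaFormers approximate it uniformly on that set.*

*(ii) If a probability law $\mu$ gives lattice textures measure zero and $y\in L^2(\mu)$, then MetaFormers approximate $y$ in $L^2(\mu)$.*

**Corollary 2 (Optimal depth for objects).** *For each responsive bank there is a constant $c$ with the following property. On images vanishing outside $[-N,N]^d$, with $N\ge1$, MetaFormers of depth $cN$ uniformly approximate every continuous $G$-invariant function to every accuracy. Depth $\Omega(N)$ is necessary.*

The mixers of PoolFormer and of a symmetrically sampled GeoFormer both have $G=D_4$. In these settings they therefore approximate the same functions, including everything computed by $D_4$-equivariant group CNNs [18] with scalar output.

## 5 The MetaFormer under Scaling and on Textures

### 5.1 Scaling: A Fixed Mixer Costs a Constant Factor

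The *size* of a network is its number of channels plus its number of nonzero weights, summed over all layers, including hidden MLP layers. Weights shared across pixels are counted once.

**Theorem 2 (Simulation of learned convolution).** *Let the bank be one responsive filter $k$, with group $G$. Let $f$ be $\delta$-noisy with values in a finite set $\Sigma$. Let $\Psi$ be a stride-one ReLU CNN with $L$ layers, size $P$, and kernels in a fixed window $W$. For every $0<\eta<1/2$ there is a MetaFormer $\Phi$ with*

$$\text{depth }\ O\big(L+\log(1/\eta)\big),\qquad \text{size }\ O\big(P+\log^{O(1)}(L/\eta)\big),$$

*such that, with probability at least $1-\eta$,*

$$\Phi(f)=\frac1{|G|}\sum_{g\in G}\Psi(f\circ g).$$

*The constants depend only on $k,W,\Sigma,\delta$. If $\Psi$ is $G$-equivariant, the right side is $\Psi(f)$.*

*Proof sketch.* A small stem extracts locally distinct labels from the noise and shortens them to constant length. The labels let each pixel read its neighbors separately through the fixed mixer and recover its $|G|$ frames. They are computed once and reused by every layer. See Appendix B. □

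**Corollary 3 (Equal approximation exponents).** *In this setting, suppose that the law of $f$ and a bounded target $y$ are $G$-invariant, and that $W$ contains $0$ and the support of $k$. For every $\alpha>0$, CNNs of size $P$ attain mean squared error $O(P^{-\alpha})$ if and only if MetaFormers of size $P$ do.*

### 5.2 Textures: Where the Mixer Matters

Let $d=2$. Call a bank with group $D_4$ *complete* if $f\sim f'$ implies $f'=f\circ g$ with $g\in D_4$, for all images.

Call a mixer *second-order* if it is a continuous function of finitely many $D_4$-equivariant polynomial mixers of degree at most two. Every $D_4$-equivariant moment magnitude is second-order. The *cubic bank* consists of the mixers

$$\sum_{g\in D_4}F_1(x+gs_1)\,F_2(x+gs_2)\,F_3(x+gs_3),\qquad s_1,s_2,s_3\in\{-1,0,1\}^2 .$$

**Theorem 3 (Order hierarchy).**

*(a) Some pair of periodic images is separated by a moment magnitude but by no bank of $D_4$-equivariant linear mixers.*

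*(b) No bank of second-order mixers is complete, whatever its window sizes.*

*(c) The cubic bank is complete. Its MetaFormers approximate every continuous $D_4$-invariant function uniformly on all images.*

The proof is in Appendix C. Table 1 summarizes the planar results.

**TABLE 1. Identification up to $D_4$ with unrestricted depth and width.**

| Token mixer | All images except lattice textures | All images |
|---|---|---|
| Identity or 3×3 max pooling | No | No |
| 3×3 average pooling | Yes | No |
| Moment magnitudes, including order $(0,0)$ | Yes | No |
| Cubic bank | Yes | Yes |

## 6 Conclusion

Away from lattice textures, a responsive token mixer imposes its symmetry and no other restriction. On noisy images, fixing a linear mixer also leaves the approximation exponent unchanged. On textures, moment magnitudes improve on pooling, and cubic invariants remove the remaining loss.

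These are results about expressive power, for stride-one networks on the infinite lattice without normalization. The constructions may need large constants and weights. They do not address training or sample complexity, which remain possible sources of the empirical differences between mixers.

## Appendix A: Proof of the Main Theorem

### A.1 Auxiliary Setup

Fix a responsive bank and two images $f_1,f_2$. Place $f_i$ on copy $i$ of $Y=\mathbb Z^d\times\{1,2\}$, with origin $0_i$. Translations, filters and networks act on each copy separately. Constants in this appendix depend only on the bank.

Write $y\sim_t y'$ if every depth-$t$ MetaFormer takes the same value at $y$ and $y'$. Let $\sim_\infty$ be the intersection of these relations, so that $f_1\sim f_2$ means $0_1\sim_\infty0_2$.

For $t\le\infty$, a function on $Y$ is *$t$-observable* if it is constant on $\sim_t$-classes. A set is $t$-observable if its indicator is. Observability is preserved by arbitrary pointwise operations and by pointwise limits.

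A filter has *cost $n$* if it maps $t$-observables to $(t+n)$-observables for every $t\le\infty$. Costs add under products. It suffices to test cost on class indicators, since the values at two points involve only finitely many classes.

**Lemma A.1 (Integer kernel).** *Each mixer in the bank maps $t$-observable feature maps to $(t+1)$-observables. There is a $G$-invariant integer filter $K$ of cost $1$ whose support is exactly $S$.*

*Proof.* Let $U$ be $t$-observable and $y\sim_{t+1}y'$. Finitely many depth-$t$ networks separate the inequivalent points in the windows at $y$ and $y'$. An MLP of their outputs equals $U$ on these windows. Applying $\mathcal M$ gives a depth-$(t+1)$ network, so $\mathcal MU(y)=\mathcal MU(y')$.

Difference quotients at constant inputs now show that every linear response has cost $1$. Each response is $G$-invariant. A generic linear combination of finitely many responses, with its center coefficient removed, is a filter $k$ of cost $1$ and support $S$.

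Choose a $\mathbb Q$-linear map $\ell$ from the rational span of the $k(s)$ to $\mathbb Q$ that sends each $k(s)$, $s\in S$, to a nonzero integer. Put $K(s)=\ell(k(s))$. For integer-valued $U$ we have $KU=\ell(kU)$, so $K$ has cost $1$. □

Put $\kappa=\sum_s|K(s)|$, $Q=\kappa!$, and $K_n=\sum_sK(s)z^{ns}$.

**Lemma A.2 (Dilation).** *If $n\ge1$ is coprime to $Q$, then $K_n$ has cost $n$.*

*Proof.* We induct on the number of prime factors. Suppose that $K_n$ has cost $n$ and that $p>\kappa$ is prime. Then $K_n^p$ has cost $np$, and $K_n^p\equiv K_{np}\pmod p$ coefficientwise.

Let $U$ be a $t$-observable indicator and $y\sim_{t+np}y'$. The integer $K_{np}U(y)-K_{np}U(y')$ is divisible by $p$ and has absolute value at most $\kappa$. It is therefore zero. □

### A.2 A Finite Class or an Annihilator

**Lemma A.3 (Dichotomy).** *Either $f_1$ is a lattice texture, or some $\sim_\infty$-class meeting copy $1$ is finite.*

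*Proof.* Let $R$ be the ring of complex filters. Let $\mathcal B\subset R$ be the subalgebra of filters that preserve $\infty$-observability. Write $S=\{s_1,\dots,s_r\}$ and $\omega_l=z^{Qs_l}$. Let $\Lambda\subset R$ be the algebra of symmetric polynomials in $\omega_1,\dots,\omega_r$.

Each $z^{s_l}$ is a root of the monic polynomial $\prod_l(X^Q-\omega_l)\in\Lambda[X]$. These monomials generate $R$ by Assumption 1. Hence $R$ is a finitely generated $\Lambda$-module.

*Step 1: a nonzero multiple of $\Lambda$ lies in $\mathcal B$.* Let $\Delta=\det(\omega_l^{\,j-1})_{l,j}$. This Vandermonde determinant is nonzero. For nonnegative integers $\mu_1,\dots,\mu_r$, matrix multiplication gives

$$\det\big(K_{1+Q(\mu_i+j-1)}\big)_{i,j}=\det(\omega_l^{\mu_i})_{i,l}\cdot\Delta\cdot\prod_lK(s_l)z^{s_l}.$$

The left side lies in $\mathcal B$ by Lemma A.2. For $p\in\Lambda$, the product $\Delta p$ is an alternating polynomial in the $\omega_l$, hence a linear combination of the determinants $\det(\omega_l^{\mu_i})$. Therefore

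$$b_0\Lambda\subset\mathcal B,\qquad b_0=\Delta^2\prod_lK(s_l)z^{s_l}\neq0.$$

In $R\oplus R$, put $e_{(x,1)}=(z^x,0)$ and $e_{(x,2)}=(0,z^x)$. Let $\mathcal R$ be the $\Lambda$-submodule generated by all $e_y-e_{y'}$ with $y\sim_\infty y'$.

*Step 2: the torsion case.* Suppose that for every $y$ in copy $1$, some nonzero element of $\Lambda$ multiplies $e_y$ into $\mathcal R$. By finite generation, one nonzero $p\in\Lambda$ works for all such $y$.

For an $\infty$-observable $U$, consider the linear functional

$$(a,a')\mapsto(b_0aU)(0_1)+(b_0a'U)(0_2).$$

For $q\in\Lambda$ it sends $qe_y$ to $(b_0qU)(y)$, so it vanishes on $\mathcal R$ by Step 1. Hence $b_0pU=0$ on copy $1$. Level sets of the images are observable, so $f_1$ is a lattice texture.

*Step 3: the remaining case.* Let $\mathbb F\subset\mathbb L$ be the fraction fields of $\Lambda\subset R$. If Step 2 does not apply, some $e_{y_0}$ from copy $1$ is nonzero in $((R\oplus R)/\mathcal R)\otimes_\Lambda\mathbb F$. Thus there is a $\Lambda$-linear map $\theta:R\oplus R\to\mathbb F$ that kills $\mathcal R$ and has $\theta(e_{y_0})\ne0$. The function $y\mapsto\theta(e_y)$ is constant on classes.

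The field $\mathbb L$ is the splitting field of $\prod_l(X^Q-\omega_l)$ over $\mathbb F$. Each of its automorphisms over $\mathbb F$ sends $z^{s_l}$ to a root of unity times some $z^{s_{l'}}$. It therefore has the form $z^x\mapsto\chi(x)z^{hx}$, with $\chi(x)\in\mathbb C^\times$ and $h\in GL_d(\mathbb Z)$.

Each component of $\theta$ extends to an $\mathbb F$-linear map on $\mathbb L=R\otimes_\Lambda\mathbb F$. By Dedekind's independence lemma and a dimension count, every $\mathbb F$-linear map $\mathbb L\to\mathbb L$ is an $\mathbb L$-linear combination of these automorphisms. Clearing denominators gives $0\ne q\in R$ and $a_{ij}\in R$ with

$$q\,\theta(e_{(x,i)})=\sum_j a_{ij}\,\chi_j(x)\,z^{h_jx}\qquad\text{for all }x,i.$$

As $x\to\infty$, every exponent on the right tends to infinity. The right side thus equals the nonzero polynomial $q\,\theta(e_{y_0})$ for only finitely many $(x,i)$. The class of $y_0$ is finite. □

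### A.3 Transport along Frames

Let $H=\{h\in GL_d(\mathbb Z):K\circ h=K\}$. This is a finite group containing $G$. Use the norm $|x|=\max_{h\in H}\|hx\|_\infty$. Let $B_N$ denote its ball of radius $N$, either in $\mathbb Z^d$ or in both copies.

**Lemma A.4 (Transport).** *There is a constant $c$ such that, for every integer $N\ge1$, there are $v\in\mathbb Z^d$ and a filter $J$ of cost $cN$ with the following properties.*

*(i) The points $hv$, $h\in H$, are more than $20N$ apart.*

*(ii) If $E\subset B_N$ is $t$-observable and $|w|\le2N$, then the set*

$$E\langle w\rangle=\bigcup_{h\in H}\big(E-h(v+w)\big)$$

*is $(t+cN)$-observable.*

*(iii) If $U$ is supported within distance $5N$ of the points $-hv$, then $JU(x)=\sum_{h\in H}U(x-hv)$ for $x\in B_N$.*

*Proof.* For a list $\mathbf s\in S^r$ and $a\in\mathbb R^r$, write $a\cdot\mathbf s=\sum_ia_is_i$. Call $a$ *separating* if $\mathbf s\mapsto a\cdot\mathbf s$ is injective on $S^r$.

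*Step 1: fixed data.* For each residue in $\mathbb Z^d/Q\mathbb Z^d$, fix a list $\sigma$ of elements of $S$ that contains all of $S$ and whose sum has that residue. For the zero residue, choose a list $\sigma^0$ with sum exactly $0$. Assumption 1 permits these choices. The length $r$ may depend on the list.

Positive separating vectors are open and dense in the positive orthant. Their image under $a\mapsto a\cdot\sigma$ is therefore open and dense in $\mathbb R^d$. Choose a rational $u$ in all these finitely many images, with $-u$ in the image for $\sigma^0$. Choose rational preimages and clear denominators. We obtain $u\in\mathbb Z^d$ and positive separating integer vectors $\alpha$, one for each $\sigma$, and $\beta$, with

$$\alpha\cdot\sigma=u,\qquad\beta\cdot\sigma^0=-u.$$

For each $\sigma$, let $\mathcal N\subset\mathbb Z^r$ consist of a basis of the lattice $\{n:n\cdot\sigma=0\}$ and all differences of two standard basis vectors. Let $S_\sigma$ be the set of lists with $K(s_i)=K(\sigma_i)$ for all $i$. For $\mathbf s\in S_\sigma$,

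$$\big(n\cdot\mathbf s=0\Leftrightarrow n\cdot\sigma=0\ \text{ for all }n\in\mathcal N\big)\iff\mathbf s=h\sigma\text{ for some }h\in H.\tag{A.1}$$

Indeed, the lattice relations make $\sigma_i\mapsto s_i$ extend to an endomorphism $h$ of $\mathbb Z^d$. The differences make $h$ injective on $S$. It then permutes $S$, so it is invertible, and it preserves $K$. The converse is immediate.

*Step 2: scales.* Put $T=c_1QN$ and $v=Tu$, with $c_1$ a large integer. Given $w$, take the list $\sigma$ whose sum is congruent to $w$. The map $n\mapsto n\cdot\sigma$ from $\mathbb Z^r$ onto $\mathbb Z^d$ has a linear right inverse. Hence $w-\sum_i\sigma_i=Q\,n_0\cdot\sigma$ with $n_0=O(N)$. Define

$$a=T\alpha+\mathbf 1+Qn_0,\qquad a^n=a+3NQ\,n\quad(n\in\mathcal N\cup\{0\}),$$

where $\mathbf 1=(1,\dots,1)$. Then $a\cdot\sigma=v+w$.

Each $a^n$ has entries congruent to $1$ modulo $Q$. It equals $T\alpha+O(N)$, with an implied constant independent of $c_1$. For large $c_1$ its entries are positive, and

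$$|a^n\cdot\mathbf s-a^{n'}\cdot\mathbf s'|>20N\qquad\text{whenever }\mathbf s\ne\mathbf s'.\tag{A.2}$$

*Step 3: outward transport.* Put $E_0=E$ and

$$E_i=\{K_{a_i}\mathbf 1_{E_{i-1}}=K(\sigma_i)\}.$$

Inductively, the translates $E_{i-1}-a_is$, $s\in S$, are disjoint, by (A.2) applied to lists that agree after position $i$. So $E_i$ is the union of those with $K(s)=K(\sigma_i)$. By Lemma A.2,

$$E[a]:=E_r=\bigcup_{\mathbf s\in S_\sigma}(E-a\cdot\mathbf s)$$

is $(t+O(N))$-observable. The same holds for each $E[a^n]$.

For $\mathbf s\in S_\sigma$, a point of $E-a\cdot\mathbf s$ lies in $E[a^n]$ exactly when $n\cdot\mathbf s=0$. Sufficiency is clear. For necessity, (A.2) forces the same list $\mathbf s$, and then $|3NQ\,n\cdot\mathbf s|\le2N$.

Keep those points of $E[a]$ that, for each $n\in\mathcal N$, lie in $E[a^n]$ exactly when $n\cdot\sigma=0$. By (A.1), the result is $\bigcup_h(E-a\cdot h\sigma)=E\langle w\rangle$. This proves (ii).

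*Step 4: return.* Put $b=T\beta+\mathbf 1$ and

$$J=\prod_i\frac{K_{b_i}}{K(\sigma^0_i)}.$$

This filter has cost $O(N)$. For large $c_1$, its exponents $b\cdot\mathbf s$ are more than $20N$ apart. The list $h\sigma^0$ gives the exponent $-hv$ with coefficient $1$. This proves (i) and (iii). □

### A.4 Matching

For $E\subset Y$, let $E^i\subset\mathbb Z^d$ be its part in copy $i$.

**Lemma A.5 (Matching).** *There is a constant $c'$ with the following property. Suppose that $E\subset B_N$ is nonempty and $t$-observable, and that $0_1\sim_{t+c'N}0_2$. Then some $g\in G$ satisfies $gE^1=E^2$ and $(w,1)\sim_t(gw,2)$ for all $w\in E^1$.*

*Proof.* By symmetry, assume $|E^1|\ge|E^2|$. Enlarging $N$ by a constant factor, assume that $B_N$ contains all mixer windows. For $w\in E^1$, let $C_w\subset E$ be the $\sim_t$-class of $(w,1)$. For $h\in H$, put

$$X_h=\{x\in Y:\ x+hw\in C_w\text{ for all }w\in E^1\}\subset B_{2N}.$$

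If $x\in X_h$ lies in copy $i$, then $x+hE^1=E^i$ by cardinality. Thus $X_h$ has at most one point in each copy.

For each offset $y\in B_N$, Lemma A.4(i) gives

$$Z_y:=\bigcap_{w\in E^1}C_w\langle w-y\rangle=\bigcup_{h\in H}(X_h-hv+hy).$$

These sets are $(t+cN)$-observable.

Take a mixer $\mathcal M$ from the bank and any input $F$ for it. Form the observable feature map

$$U=\sum_{y\in B_N}F(y)\,\mathbf 1_{Z_y}.$$

At a point $p\in X_h-hv$, we have $U(p+hy)=F(y)$ for $y\in B_N$. Hence $\mathcal MU(p)=\mathcal M(F\circ h^{-1})(0)$. This equals $\mathcal MF(0)$ for all $\mathcal M$ and $F$ exactly when $h\in G$.

Keeping the points of $Z_0$ that pass all these tests shows that

$$Z^*=\bigcup_{g\in G}(X_g-gv)$$

is $(t+cN+1)$-observable. By Lemma A.4(iii),

$$J\mathbf 1_{Z^*}(0_i)=\#\{g\in G:0_i\in X_g\}.$$

With $c'$ large enough, the two counts agree. The first is positive, because it includes the identity. Any $g$ counted by the second has the required properties. □

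### A.5 The Main Theorem

*Proof of Theorem 1.* **(a) implies (b).** Equivariance gives $f\sim f\circ g$ for $g\in G$. Conversely, let $f_1=f$ and $f_2=f'$ satisfy $f_1\sim f_2$. Lemma A.3 gives a finite class $C$ containing some point $(x_0,1)$.

We claim that every point $(x,1)$ has a finite class. Choose $N$ with $C\subset B_N$ and $|x|\le N$. The set $Z=C\langle x_0-x\rangle$ contains $(x-v,1)$. So $J\mathbf 1_Z$ is a finitely supported observable that is nonzero at $(x,1)$, which proves the claim.

Given any finite subset of copy $1$, let $E$ be the union of its classes. Lemma A.5 with $t=\infty$ gives $g\in G$ with $f_1=f_2\circ g$ on that subset. Since $G$ is finite, one $g$ works on all of $\mathbb Z^d$.

**(b) implies (a).** Let $f$ be a nonconstant lattice texture. Choose an integer annihilator $a$ with $a(0)\ne0$. For large $T$, put

$$k=a\sum_{i=1}^d\big(z^{Te_i}+z^{-(T+1)e_i}\big).$$

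The support of $k$ contains every $Te_i$ and every $-(T+1)e_i$, so the bank $\{k\}$ is responsive.

This filter annihilates every pointwise function of $f$, including constants. By induction, all mixer outputs vanish both on $f$ and on the constant image with value $f(0)$. These two images are therefore equivalent, and (b) fails. If $f$ is constant, apply the same argument to a nonconstant periodic image with the same value at the origin. □

*Proof of Corollary 1.* Network outputs form a vector lattice containing the constants, and so do those of any fixed depth. By the lattice form of the Stone–Weierstrass theorem, their closure on a compact set contains every continuous function that agrees on each pair they fail to separate. Theorem 1 gives (i).

For (ii), first truncate $y$. Lusin's theorem gives a compact set of non-textures, of measure arbitrarily close to $1$, on which $y$ is continuous. Apply (i) and clip the output. □

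*Proof of Corollary 2.* The set $E$ of nonzero pixels is $0$-observable and lies in $B_{O(N)}$. If it is empty, the two images are equal. Otherwise Lemma A.5 shows that agreement at depth $O(N)$ forces $f_1=f_2\circ g$. Apply Stone–Weierstrass at that depth.

For the lower bound, a depth-$t$ network reads only pixels within distance $O(t)$ of the origin. If $t$ is less than a small constant times $N$, it cannot approximate the first channel of $\sum_{g\in G}f(Nge_1)$. □

## Appendix B: Proof of the Scaling Theorem

### B.1 Local Rigidity

Subtracting the center coefficient, assume that $k$ has support $S$, and put $r=|S|$. Let $\Gamma_j$ be the set of sums of at most $j$ elements of $S$. Call $\varphi:\Gamma_\rho\to\mathbb Z^d$ *admissible* if it is injective and

$$k\big(\varphi(x+s)-\varphi(x)\big)=k(s)\qquad(x\in\Gamma_{\rho-1},\ s\in S).$$

The next lemma is a local, weighted form of the known rigidity of Cayley graphs of $\mathbb Z^d$ (see [19]).

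**Lemma B.1.** *For every finite $B\subset\mathbb Z^d$ there is $\rho\ge1$, with $B\subset\Gamma_\rho$, such that every admissible map on $\Gamma_\rho$ agrees on $B$ with $x\mapsto\varphi(0)+gx$ for some $g\in G$.*

*Proof.* Normalize $\varphi(0)=0$, so that $\varphi(\Gamma_j)\subset\Gamma_j$. If the claim fails, a diagonal argument gives an admissible $\varphi$ on all of $\mathbb Z^d$ that agrees with no $g\in G$ on $B$.

Admissibility gives $k(F\circ\varphi)=(kF)\circ\varphi$ for every $F$. Hence $f\circ\varphi\sim f$ for every image $f$. Taking $f$ injective, Theorem 1 yields $\varphi\in G$, a contradiction. □

### B.2 The Simulation

*Proof of Theorem 2.* Apply Lemma B.1 to

$$B=(W\cup\{0\})+\big(\{0\}\cup\{ge_i:g\in G,\ 1\le i\le d\}\big).$$

Let $D$ be the diameter of the resulting $\Gamma_\rho$. Call a labeling $\lambda$ of pixels *proper* if distinct pixels within distance $D$ have distinct labels.

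We use three elementary facts about ReLU MLPs.

- A function on a fixed finite set has a network of constant size.
- A Boolean circuit has a network of polynomially related size.
- For a bit $b$ and $|u|\le C$, we have $bu=\mathrm{ReLU}(u-C(1-b))-\mathrm{ReLU}(-u-C(1-b))$.

*Step 1: labels from noise.* Let $K=\ell\circ k$ be as in Lemma A.1. Choose a prime $p>|\Sigma|$ dividing no nonzero coefficient of $K$, and identify $\Sigma$ with a set of residues. Label each pixel by

$$\lambda(x)=\big(K^jf(x)\bmod p\big)_{0\le j<t}.$$

For a digit-valued map $U$, the response $kU$ lies in a fixed finite set and determines $KU$. Each digit therefore takes one block, and this step has size $O(t^2)$.

Order $\mathbb Z^d$ lexicographically. The largest element $s^*$ of $S$ is positive by Assumption 1. Let $x>y$. In the congruence $K^jf(x)\equiv K^jf(y)$, the pixel $x+js^*$ has coefficient $K(s^*)^j\not\equiv0$, and it occurs in no earlier congruence. Conditioning on all other pixels and inducting on $j$ gives

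$$\Pr[\lambda(x)=\lambda(y)]\le(1-\delta)^t.$$

The complete network will have depth $O(L+t)$, so only labels in a box of radius $O(L+t)$ matter. They fail to be proper there with probability $O((L+t)^d)(1-\delta)^t$. This is at most $\eta$ for some $t=O(\log(L/\eta))$. Assume from now on that they are proper there.

*Step 2: reading neighbors separately.* Suppose that each pixel holds a proper label and a message, both of $O(t)$ bits. Pad labels to at least $r$ bits. For every set $I$ of $r$ label positions and every $u\in\{0,1\}^I$, apply $k$ to the indicator of $\lambda|_I=u$. Also apply $k$ to the products of this indicator with all label and message bits.

Some $I$ distinguishes the $r$ labels on $x+S$. A set $I$ does so exactly when $r$ of its indicators have nonzero response at $x$. From the first such $I$, pixel $x$ reads the unordered set

$$\{(k(s),\ \lambda(x+s),\ \text{message at }x+s):s\in S\}.$$

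Call this an *exchange*. It takes one block of size $t^{O(1)}$.

*Step 3: shortening the labels.* A constant number of exchanges gives each pixel $x$ a bounded set of labels that includes all labels within distance $D$. For each of these other than $\lambda(x)$, record the first position where it differs from $\lambda(x)$, together with the bit of $\lambda(x)$ there. Take the set of these pairs as the new label.

The new labeling is proper. Indeed, the pair that $x$ records against a nearby pixel $y$ cannot occur in the new label of $y$. The label length falls from $q$ to $O(\log q)$. After $O(\log t)$ repetitions it is bounded by a constant.

*Step 4: frames.* After $\rho$ further exchanges, $x$ knows all triples

$$(\lambda(y),\ \lambda(y+s),\ k(s)),\qquad y\in x+\Gamma_{\rho-1},\ s\in S.$$

Labels are distinct on $x+\Gamma_\rho$. These triples thus determine the functions $\lambda\circ\varphi$ for all admissible $\varphi$ with $\varphi(0)=x$. By Lemma B.1, their restrictions to $B$ are exactly the $|G|$ *charts*

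$$\big(\lambda(x+gw)\big)_{w\in B},\qquad g\in G.$$

At $x$, order the elements of $G$ by the distinct tuples $(\lambda(x+ge_i))_i$. By the choice of $B$, the chart of $g$ determines the rank of $g$ both at $x$ and at every $x+gw$, $w\in W$. All this information ranges over a fixed finite set.

*Step 5: the body.* Let $A_{l,w}$ and $b_l$ be the weights and biases of $\Psi$. Put $F_0^g=f$ and

$$F^g_{l+1}(x)=\mathrm{ReLU}\Big(\sum_{w\in W}A_{l,w}F^g_l(x+gw)+b_l\Big),$$

omitting the last activation if $\Psi$ does. Then $F_L^g(0)=\Psi(f\circ g)$.

Each pixel stores its $|G|$ vectors $F_l^g(x)$ in its own order. To pass real data, reserve one group of channels for each of the constantly many labels. Each pixel writes into the group of its own label and puts zero elsewhere. After $k$ is applied, group $\lambda(x+s)$ at $x$ contains $k(s)$ times the data of $x+s$. Repeating this $\rho$ times delivers the data of all of $x+\Gamma_\rho$, indexed by label.

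The charts then locate each required vector $F_l^g(x+gw)$. All selections and rescalings are controlled by the finite information of Step 4, so they are implemented by multiplying bounded numbers by bits.

A CNN layer with $n$ input channels therefore costs $O(1)$ blocks, $O(n)$ routing units and weights, and $|G|$ copies of the layer itself. Finally, average the $|G|$ outputs. The total depth is $O(L+t)$ and the total size is $O(P+t^{O(1)})$. □

*Proof of Corollary 3.* By invariance and Jensen's inequality, averaging $\Psi$ over $G$ does not increase its mean squared error. Apply Theorem 2 with $\eta=P^{-\alpha}$ for large $P$, and clip the output to an interval containing the range of $y$. Since $L\le P$, the size is $O(P)$, and the added error is $O(P^{-\alpha})$. Conversely, a MetaFormer with mixer $k$ is a CNN of comparable size. □

## Appendix C: Proof of the Order Hierarchy

We identify colors with distinct pixel values.

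### C.1 Linear Mixers

Let $f(x)=x_1+2x_2\bmod5$. Obtain $f'$ by interchanging the colors $1$ and $2$.

A quarter turn multiplies $x_1+2x_2$ by $2$ modulo $5$. Each rotation orbit of offsets therefore has either only the residue $0$, or each nonzero residue once. So for every $D_4$-invariant filter $k$ there are $\alpha,\beta$ such that, for every function $\psi$ of the color,

$$k(\psi\circ f)=\alpha\,\psi\circ f+\beta\sum_{u\in\mathbb Z_5}\psi(u).$$

The same identity holds for $f'$. By induction, every feature is the same function of the color in both images. Thus $f\sim f'$.

Now let $F$ be the indicator of the colors $\{1,4\}$. The moment magnitude of angular order two,

$$|F(e_1)+F(-e_1)-F(e_2)-F(-e_2)|,$$

equals $2$ for $f$ and $0$ for $f'$. This proves (a). □

### C.2 Second-Order Mixers

Let $\varepsilon(x)=(-1)^{\lfloor x_1/2\rfloor+\lfloor x_2/2\rfloor}$, and define the eight-color image

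$$f(x)=(x\bmod2,\ \varepsilon(x)).$$

Obtain $f'$ by reversing the sign wherever $x\equiv(1,1)\pmod 2$. The product of the signs around every unit square is $+1$ in $f$ and $-1$ in $f'$. The images are therefore not congruent.

Let $A$ be the group of four coordinate sign changes. If $g\in A$ reverses the coordinates marked by $\gamma\in\mathbb F_2^2$, then $\varepsilon(gy)=(-1)^{\gamma\cdot y}\varepsilon(y)$.

Take two pixels $x,x'$ of equal color, each in either image. The colors at $x+y$ and $x'+y$ have the same parity component. Their signs differ by $(-1)^{e(y\bmod2)}$ for some function $e:\mathbb F_2^2\to\mathbb F_2$ with $e(0)=0$.

On any two points of $\mathbb F_2^2$, such a function agrees with a linear one. Hence, for any offsets $s,t$, there is $g_0\in A$ such that the color at $x'+y$ equals the color at $x+g_0y$ whenever $y\equiv s$ or $y\equiv t\pmod2$.

It follows that, if $F_1,F_2$ are functions of the color, then

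$$\sum_{g\in A}F_1(x+gs)F_2(x+gt)$$

has the same value at $x$ and $x'$. Every equivariant polynomial mixer of degree at most two equals its own average over $A$. It is thus a linear combination of such sums, with a constant channel allowed. Induction on depth gives $f\sim f'$, which proves (b). □

### C.3 The Cubic Bank

The cubic bank is responsive and has group $D_4$. Let $f_1\sim f_2$, and color $Y$ by its $\sim_\infty$-classes. Apply Lemma A.1 to class indicators. For any three offsets $s_i$ in the 3×3 window, it shows that the color of $x$ determines the multiset, over $g\in D_4$, of color triples at $(x+gs_1,x+gs_2,x+gs_3)$.

*Step 1: pixels of equal color have congruent windows.* Let $w$ be the coloring of a window, and put $A_s=\{g\in D_4:w(gs)=w(s)\}$. We claim that $A_s\cap A_t$ is the stabilizer of $w$ for some cells $s,t$. Consider the cycle of four edge cells and the cycle of four corners.

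Suppose that some color occurs exactly once in one cycle, at $s$. Then $A_s=\{1,\mu\}$ for a reflection $\mu$. Take $t=s$ if $\mu$ preserves $w$. Otherwise take any $t$ with $w(\mu t)\ne w(t)$.

In the remaining cases each cycle reads $aaaa$, $abab$ or $aabb$.

- If neither reads $aabb$, take an edge cell and a corner. The two sets are the stabilizers of the two colored cycles.
- If exactly one reads $aabb$, take its two $a$-cells. The intersection consists of the identity and the reflection exchanging them. This reflection also preserves the other cycle.
- If both read $aabb$, arrange the eight adjacent edge–corner pairs cyclically. The edge colors cut them into two arcs of length four. So do the corner colors, with an odd offset. Some color combination therefore occurs on exactly one pair, and that pair has $A_s\cap A_t=\{1\}$.

This proves the claim. Let $w'$ be another window with the same center color. The triple counts give $g_0$ with $w'(g_0s)=w(s)$ and $w'(g_0t)=w(t)$. For each cell $q$, the triple $(w(s),w(t),w'(g_0q))$ must also occur in $w$, at some $g\in A_s\cap A_t$. Hence $w'(g_0q)=w(q)$.

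*Step 2: agreement on a 4×3 box.* After transforming $f_2$ by an element of $D_4$, the two colorings agree on $[-1,1]^2$. Their windows at $e_1$ are congruent and have the forms

$$\begin{pmatrix}a&n&p\\ \ast&\ast&e\\ b&s&q\end{pmatrix},\qquad\begin{pmatrix}a&n&p'\\ \ast&\ast&e'\\ b&s&q'\end{pmatrix}.$$

Comparing edge colors gives $e=e'$. Comparing corner colors gives $\{p,q\}=\{p',q'\}$ as multisets.

If the windows differ, then $p'=q\ne p=q'$. Comparing pairs of opposite corners now gives $a=b$. Comparing adjacent edge–corner pairs gives $n=s$. So columns $0$ and $1$ are symmetric under $x_2\mapsto-x_2$, and the two versions of column $2$ are mirror images.

The same reasoning applies at $-e_1$. If agreement extends on neither side, the whole central window is symmetric under this reflection. Reflecting $f_2$ then extends agreement to column $2$. In every case the colorings agree on a 4×3 box.

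*Step 3: global agreement.* Let $I$ be the space of filters $a$ with $aU(0_1)=aU(0_2)$ for every $\infty$-observable $U$. It contains the monomials of the box.

Put $\xi_i=z_i+z_i^{-1}$, where $z_i=z^{e_i}$. The filters $\xi_1+\xi_2$ and $\xi_1\xi_2$ arise from the cubic bank by holding two inputs constant. Hence $I$ is a module over $\mathbb C[\xi_1+\xi_2,\xi_1\xi_2]$.

The ring of all filters is generated over $\mathbb C[\xi_1,\xi_2]$ by $1,z_1,z_2,z_1z_2$. In turn, $\mathbb C[\xi_1,\xi_2]$ is generated over its symmetric subring by $1$ and $\xi_1$. So the monomials of $[-1,2]\times[0,1]$ generate all filters over that subring. The same holds for every translate of this box, since monomials are invertible.

Thus $I$ contains every filter, and the transformed images agree everywhere. The bank is complete, and Stone–Weierstrass on the compact space of all images finishes the proof of (c). □
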